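# Global Convergence of Generalised Mean Field Iteration to Representable Targets under Every Fair Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised mean field methods fit a product of overlapping cluster potentials to a distribution on a finite state space, one potential at a time. Wiegerinck (2000) showed that a suitably ordered sweep is exact if (1) the clusters contain those of the target and (2) they have the running intersection property. We show that convergence to the target needs neither the second condition nor a special order. From every positive start, the iteration converges to any target in the model class, provided that the schedule is fair, meaning that each cluster is updated infinitely often. For strictly positive targets we also determine the role of each condition. Without (1), some target traps the iteration away from the global optimum. With (1) but without (2), almost no start gives the target in finitely many steps, and the worst-case number of sweeps for a fixed small error lies between two powers of the inverse smallest initial probability. For targets outside the model class, the distributions still converge under every schedule. For almost every target, all fair schedules lead to positive solutions of the mean field equations. An example with six variables shows that exceptional targets exist.

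## 1 INTRODUCTION

Inference in a graphical model can be carried out exactly on a junction tree (Lauritzen and Spiegelhalter, 1988), at a cost that is exponential in the size of its clusters. Mean field methods replace this computation by an optimisation. They fit a distribution $Q$ to the target $P$ by decreasing the Kullback-Leibler (KL) divergence, and their accuracy can be improved by giving $Q$ more structure (Saul and Jordan, 1996; Xing et al., 2003).

Wiegerinck (2000) connected the two approaches by letting $Q$ factorise over arbitrary overlapping clusters. His global convergence theorem has two conditions:

1. Every cluster of $P$ lies in a cluster of $Q$.
2. The clusters of $Q$ have the running intersection property.

Under these conditions, one sweep in reverse running intersection order gives $Q=P$. He remarks that without condition 2 the global optimum may be missed, even if condition 1 holds.

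Later work on overlapping clusters made the updates more efficient and allowed deterministic constraints, with convergence arguments based on the decrease of the divergence (Geiger and Meek, 2005; Geiger et al., 2006). Convergence of the iterates is known for a proximal version of the fully factorised method (Baqué et al., 2015). It is also known for disjoint blocks under log-concavity or contraction assumptions (Bhattacharya et al., 2023; Arnese and Lacker, 2024; Caprio et al., 2026). For the related problem of entropy-regularised policy gradient, global convergence has been shown with one parameter per state and action (Mei et al., 2020), and for realisable log-linear models in which the divergence grows without bound with the parameters (Chen et al., 2026).

Two difficulties separate these results from our setting. First, our divergence is bounded, so its decrease does not keep the potentials bounded. Second, we allow arbitrarily long gaps between updates of a cluster. General results on nonconvex block descent, such as (Xu and Yin, 2017), assume a finite limit point and bounded gaps, and coordinate minimisation can cycle (Powell, 1973).

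In this paper we overcome both difficulties. Section 2 fixes the framework. Section 3 shows that the distributions converge under every schedule. Section 4 contains the main result: from a positive start, condition 1 alone gives convergence to $P$ under every fair schedule. Section 5 bounds the convergence time when the gaps are bounded. Section 6 shows what is lost when either condition fails. Section 7 gives a target outside the model class for which a fair schedule drives the potentials to infinity.

## 2 VARIATIONAL FRAMEWORK

### 2.1 TARGET AND APPROXIMATING DISTRIBUTIONS

Let $P$ be a distribution on variables $x_1,\dots,x_n$, each with finitely many and at least two states. Let $X$ be its support and $p=\min_{x\in X}P(x)$. We call $P$ *strictly positive* if $X$ is the whole product space. Otherwise the zeros of $P$ are copied into $Q$, so that all distributions live on $X$.

The clusters $c_1,\dots,c_m$ of $Q$ are sets of variables that together contain all variables. A *cell* of $\gamma$ is a nonempty subset of $X$ obtained by fixing the variables in $c_\gamma$. Let $V_\gamma$ be the space of functions on $X$ that are constant on these cells. For a set $S$ of clusters put $V_S=\sum_{\gamma\in S}V_\gamma$, and write $V$ for the sum over all clusters. The model class is

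$$\mathcal Q=\{Q\propto e^{v}: v\in V\}.$$

Its members are positive on $X$. We call $P$ *representable* if $P\in\mathcal Q$. Condition 1 implies this.

Condition 2 says that in some ordering of the clusters, each separator $s_\gamma=c_\gamma\cap(c_1\cup\dots\cup c_{\gamma-1})$, $\gamma>1$, lies in one earlier cluster. If it holds and $P$ is strictly positive, the standard junction tree factorisation gives, for $Q\in\mathcal Q$,

$$Q(x)=\prod_\gamma \frac{Q(c_\gamma)}{Q(s_\gamma)}\ \ge\ \prod_\gamma Q(c_\gamma). \tag{1}$$

### 2.2 MEAN FIELD UPDATES

We write $\langle\cdot\rangle$ for the average under $Q$, $\|\cdot\|$ for the maximum norm, and

$$f=\log(Q/P),\qquad D(Q)=\mathrm{KL}(Q,P)=\langle f\rangle .$$

The function $D$ is continuous on the set of all distributions on $X$, and $0\le D\le\log(1/p)$. The generalised mean field update of cluster $\gamma$ (Wiegerinck, 2000, eq. 5) replaces $Q$ by

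$$Q'(x)=Z^{-1}\,Q(x)\exp\big(-\langle f\rangle_{c_\gamma}\big), \tag{2}$$

where the average is conditioned on the cell of $x$.

The update preserves $Q(\cdot|A)$ for each cell $A$ of $\gamma$, and sets $Q'(A)=Z^{-1}\exp[-D(Q(\cdot|A))]$. Hence $D(Q)=\mathrm{KL}(Q,Q')-\log Z$ and $D(Q')=-\log Z\ge0$. In particular $Z\le1$, so

$$\delta:=D(Q)-D(Q')=\mathrm{KL}(Q,Q'),\qquad Q'(A)\ge p. \tag{3}$$

By Pinsker's inequality, no event changes its probability by more than $\sqrt\delta$. Since $Q(x)/Q'(x)=Q(A)/Q'(A)$ for $x\in A$,

$$\log Q(x)-\log Q'(x)\le\sqrt\delta/p. \tag{4}$$

If also $Q(A)\ge p/2$ for all cells of $\gamma$, then

$$\|\log Q'-\log Q\|\le2\sqrt\delta/p. \tag{5}$$

Let $\partial_v$ denote the derivative at $s=0$ along the curve of distributions proportional to $Qe^{sv}$. With $\bar v=v-\langle v\rangle$,

$$\partial_vD=\mathrm{Cov}_Q(f,v),\qquad \partial_w\partial_vD=\langle(1+\bar f)\,\bar v\,\bar w\rangle. \tag{6}$$

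With $0\log0=0$, both expressions are continuous on the set of all distributions on $X$, and hence bounded.

A distribution, possibly with zeros, is *$S$-stationary* if $\partial_vD=0$ for all $v\in V_S$. It is *stationary* if this holds for all $v\in V$. These are closed conditions. The result of updating $\gamma$ is $\gamma$-stationary. A member of $\mathcal Q$ is stationary exactly when it solves the mean field equations, that is, when every update leaves it fixed.

### 2.3 SCHEDULES

A *schedule* is an infinite sequence of clusters. It is *fair* if each cluster occurs infinitely often. A schedule and a start $Q_0\in\mathcal Q$ determine iterates $Q_t\in\mathcal Q$. The values $D_t=D(Q_t)$ decrease to a limit $D_\infty$, so $\|Q_{t+1}-Q_t\|\to0$.

A *stretch* is a time interval $[a,b]$. It *uses* the clusters that are updated between $Q_a$ and $Q_b$. A *round* is a stretch that uses all clusters.

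Suppose that $[a,b]$ uses $\gamma$ and that $t\in[a,b]$. Let $t^\gamma$ be the last time in $(a,t]$ at which $\gamma$ has just been updated or, if there is none, the first such time after $t$. Then $Q_{t^\gamma}$ is $\gamma$-stationary. The stretch between $t$ and $t^\gamma$ does not use $\gamma$, except possibly in its last step.

## 3 CONVERGENCE UNDER ARBITRARY SCHEDULES

We first show that the iteration cannot cycle.

**Theorem 1.** *For every target, cluster set, start in $\mathcal Q$ and schedule, $Q_t$ converges to a distribution $Q_*$ on $X$. If the schedule is fair, $Q_*$ is stationary and gives every cell probability at least $p$.*

We use two classical results.

* A real analytic subset of $\mathbb R^d$ is a countable union of analytic submanifolds (Łojasiewicz, 1965). If it is uncountable, it therefore contains a nonconstant analytic arc.
* Let $y_1,\dots,y_k$, $k\ge1$, be convergent power series in one variable, with the $y_i-y_i(0)$ linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ (Ax, 1971).

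**Lemma 1.** *Let $R$ be a distribution with support $F\subseteq X$, and let $S$ be a nonempty set of clusters. Only countably many distributions $Q\propto Re^v$ with $v\in V_S$ are $S$-stationary.*

*Proof.* Choose cell indicators $T=(T_1,\dots,T_d)$ such that $1,T_1,\dots,T_d$ restrict to a basis of $V_S|_F$. Write $Q\propto Re^{\theta\cdot T}$. By (6), $S$-stationarity means

$$\mathrm{Cov}_Q(T,T)\,\theta=\mathrm{Cov}_Q\big(T,\log(P/R)\big).$$

The matrix on the left is invertible, and all the covariances are rational functions of $e^{\theta_1},\dots,e^{\theta_d}$.

If there are uncountably many solutions, there is a nonconstant analytic arc $\theta(s)$ of solutions. Along it, each $\theta_i$ belongs to the field $\mathbb K=\mathbb C(e^{\theta_1},\dots,e^{\theta_d})$. Renumber so that $\theta_1,\dots,\theta_k$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Then $k\ge1$. Every $e^{\theta_i}$ is algebraic over $\mathbb C(e^{\theta_1},\dots,e^{\theta_k})$, so $\mathbb K$ has transcendence degree at most $k$. But $\mathbb K$ contains $\theta_1,\dots,\theta_k$ and their exponentials, which contradicts Ax's theorem. ∎

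The next argument is an induction on the set of clusters in use. This device is familiar from products of projections in arbitrary order (Amemiya and Ando, 1965).

*Proof of Theorem 1.* We claim that for every $S$, the diameter of $\{Q_t:a\le t\le b\}$ tends to zero as $a\to\infty$, uniformly over stretches that use only clusters in $S$. This is trivial for empty $S$.

Suppose that the claim holds for all proper subsets of $S$ and fails for $S$. Then there are stretches $[a_k,b_k]$ with $a_k\to\infty$ that use exactly $S$ and whose diameters are at least some $\eta>0$. Along a subsequence, their sets of iterates converge in the Hausdorff metric to a compact set $\Omega$ of diameter at least $\eta$. Since the step lengths tend to zero, $\Omega$ is connected. It is therefore uncountable.

For $\gamma\in S$, the claim for $S\setminus\{\gamma\}$ shows that $\|Q_t-Q_{t^\gamma}\|\to0$ uniformly on these stretches. So every point of $\Omega$ is $S$-stationary.

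Let $Q,R\in\Omega$ have the same support $F$. Within one stretch, $\log Q_t-\log Q_{t'}\in V_S$. Restricting to $F$ and taking limits gives $\log Q-\log R\in V_S|_F$. By Lemma 1, $\Omega$ has countably many points with each support. This contradiction proves the claim.

For the set of all clusters, the claim says that $(Q_t)$ is a Cauchy sequence. The remaining assertions follow by taking the limit along the updates of each cluster and using (3). ∎

## 4 GLOBAL CONVERGENCE

A limit can give positive probability to all cells and still vanish at some states of $X$. Our main theorem excludes this in three situations.

**Theorem 2.** *The following statements hold for all starts in $\mathcal Q$ and all fair schedules.*

*(a) If $P$ is representable, in particular if condition 1 holds, then $Q_t\to P$. There are $D_*>0$ and $\omega<1$, depending only on $P$ and the clusters, such that $D_b\le\omega D_a$ for every round $[a,b]$ with $D_a\le D_*$, whatever its length.*

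*(b) Fix $X$ and a linear space $U\supseteq V$ of functions on $X$, and let $P\propto e^\psi$ with $\psi\in U$. For $\psi$ outside a Lebesgue null set, which does not depend on the start or the schedule, $Q_*$ lies in $\mathcal Q$ and solves the mean field equations.*

*(c) Under condition 2, the conclusion of (b) holds for every strictly positive target.*

The idea of the proof is to isolate the contribution to $D$ of the states that are about to vanish. We then show that this contribution can lose only a small fraction of its size, however the updates are ordered.

### 4.1 THE BOUNDARY TERM

Fix a distribution $Q_*$ with support $F\subseteq X$. In this section, $C$ denotes constants that depend only on $P$, the clusters and $Q_*$. For $Q\in\mathcal Q$ put

$$G=D(Q(\cdot|F)),\quad B=G-D,\quad \mu=Q(X\setminus F),\quad h=-\sum_{x\notin F}Q(x)\log Q(x).$$

Splitting the sum that defines $D$ gives

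$$B=h+\mu G-(1-\mu)\log(1-\mu)+\sum_{x\notin F}Q(x)\log P(x).$$

The terms after $h$ are $O(\mu)$, whereas $h\ge\mu\log(1/\mu)$. Also $|\partial_vQ(x)|\le2\|v\|Q(x)$ and $|\partial_vG|\le C\|v\|$. So for small $\mu$,

$$h/2\le B\le2h,\qquad|\partial_vB|\le CB\|v\|. \tag{7}$$

In this range $B>0$ if $F\ne X$. If $F=X$, then $B=0$.

Let $y$ be the restriction of $\log Q$ to $F$, regarded as a point in the Euclidean space of functions on $F$ modulo constants. Then $G$ is an analytic function of $y$. Let $Y_S$ and $Y$ be the images of $V_S$ and $V$ in this space. Let $\rho_S$ and $\rho$ be the lengths of the orthogonal projections of $\nabla G(y)$ on $Y_S$ and $Y$.

Since $Y_S=\sum_{\gamma\in S}Y_\gamma$, we have $\rho_S\le C\sum_{\gamma\in S}\rho_\gamma$. Near $Q_*$, each $\rho_\gamma$ is Lipschitz in $y$. By (7), $\rho_\gamma\le CB$ at $\gamma$-stationary distributions near $Q_*$.

We call $Q_*$ *regular* if the Hessian of $G$ at $y(Q_*)$ restricts to a nondegenerate form on every $Y_S$. In that case, for $y,y'$ near $y(Q_*)$ with $y'-y\in Y_S$,

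$$|y'-y|\le C\big(\rho_S(y)+\rho_S(y')\big),\qquad |G(y')-G(y)|\le C\big(\rho_S(y)^2+\rho_S(y')^2\big). \tag{8}$$

The first bound holds because the restricted Hessian, averaged over the segment from $y$ to $y'$, is close to a fixed invertible matrix. The second follows from the first by Taylor's formula.

### 4.2 STRETCHES NEAR A REGULAR DISTRIBUTION

The bounds in the next lemma do not depend on the length of the stretch. Güntürk and Thao (2019) obtained bounds with this feature for products of linear projections. Here we must also handle the nonlinearity and the term $B$.

**Lemma 2.** *Let $Q_*$ be regular and give every cell probability at least $p$. There are a neighbourhood $N$ of $Q_*$ and a constant $C$ with the following property. Let $[a,b]$ be a stretch on which $Q_t\in N$ and $B_t\le E$. Let $S$ be the set of clusters it uses, and let $\delta=D_a-D_b$. Then*

$$|y_t-y_a|+\rho_S(y_t)\le C(\sqrt\delta+E)\qquad(a\le t\le b), \tag{9}$$

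$$B_a-B_b\le CE(\sqrt\delta+E). \tag{10}$$

*Proof.* Take $N$ so small that (5), (7) and (8) apply. A single step with decrease $\delta'$ moves $y$ by at most $C\sqrt{\delta'}$, by (5). If $F\ne X$, integrating (7) along the log-linear path of the step shows that $\log B$ changes by at most $C\sqrt{\delta'}$. Here $\mu$ stays small along the path, again by (5). So in all cases $B$ changes by at most $CE\sqrt{\delta'}$.

We use induction on $|S|$, increasing $C$ finitely many times. The empty case is trivial.

*Proof of (9).* Let $\gamma\in S$. The induction hypothesis and the single-step bound give $|y_t-y_{t^\gamma}|\le C(\sqrt\delta+E)$. Since $\rho_\gamma(y_{t^\gamma})\le CE$, it follows that $\rho_\gamma(y_t)\le C(\sqrt\delta+E)$. Summing over $\gamma$ bounds $\rho_S(y_t)$ for all $t\in[a,b]$. Then (8) bounds $|y_t-y_a|$.

*Proof of (10).* We may assume $E>0$. Starting at $t_0=a$, successively cut off shortest pieces $[t_{j-1},t_j]$ that use all of $S$. Stop when the remainder $[t_k,b]$ misses a cluster of $S$. The induction hypothesis covers the remainder, so it suffices to bound $B_{t_0}-B_{t_k}$.

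Let $\delta_j$ be the decrease of $D$ on piece $j$. Without its last step, the piece misses a cluster. Hence

$$B_{t_{j-1}}-B_{t_j}\le CE(\sqrt{\delta_j}+E). \tag{11}$$

Choose $j_*$ with $\delta_{j_*}$ minimal, and put $g_j=G(y_{t_j})-G(y_{t_{j_*}})$. Applying (9) to the pieces and then using (8), we find

$$|g_j|\le C(\delta_j+E^2)\quad(1\le j\le k),\qquad |g_0|\le C(\delta_1+E^2). \tag{12}$$

Call $j$ a *record* if $B_{t_j}<B_{t_i}$ for all $i<j$, counting $0$ as a record. For consecutive records $i<j$, put

$$d=B_{t_i}-B_{t_j}>0,\qquad \Delta=g_i-g_j,\qquad I=[g_j,g_i].$$

Since $G=D+B$, we have $\Delta\ge\delta_j+d$. So $g$ decreases along the records, and the intervals $I$ have disjoint interiors. By (12), they lie in $[-M,M]$ with $M=C(\delta+E^2)$. Moreover $B_{t_i}\le B_{t_{j-1}}$, so (11) and (12) give

$$d\le CE(\sqrt\Delta+E),\qquad |g|\le C(\Delta+E^2)\quad\text{for } g\in I.$$

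If $\Delta\le E^2$, then $I\subseteq[-CE^2,CE^2]$ and $d$ is at most the length of $I$. These values of $d$ sum to at most $CE^2$.

If $\Delta>E^2$, then $|g|\le C\Delta$ on $I$, and

$$d\le CE\sqrt\Delta\le CE\int_I|g|^{-1/2}\,dg.$$

These values of $d$ sum to at most $CE\sqrt M$.

The sum of all the $d$ is $B_{t_0}-\min_jB_{t_j}\ge B_{t_0}-B_{t_k}$. This proves (10). ∎

### 4.3 PROOF OF THEOREM 2

Let $Q_*$ be the limit from Theorem 1, and let $F$ be its support. Taking limits shows that $\log Q_*|_F\in V|_F$. So if $F=X$, then $Q_*$ lies in $\mathcal Q$ and solves the mean field equations.

*A regular limit has support $X$.* Suppose that $Q_*$ is regular and $F\neq X$. Then $B_t>0$ for large $t$, and $B_t\to0$. There are therefore arbitrarily large $a$ with $B_a=\max_{t\ge a}B_t$. Apply (10) with $E=B_a$, let $b\to\infty$ and divide by $B_a$. This gives

$$1\le C\big(\sqrt{D_a-D_\infty}+B_a\big),$$

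which is false for large $a$.

*(a)* If $P$ is representable, then $f=\log(Q_*/P)$ on $F$ belongs to $V|_F$. Stationarity gives $\mathrm{Cov}_{Q_*}(f,f)=0$. Hence $f$ is constant on $F$, and $Q_*=P(\cdot|F)$. By (6), the Hessian of $G$ is then the covariance form of $Q_*$, which is positive definite. So $Q_*$ is regular, $F=X$ and $Q_*=P$.

For the rate, apply Lemma 2 at $P$ with $E=0$. By Pinsker's inequality, $N$ contains a set $\{D\le D_*\}$, and the iteration cannot leave this set. For a round that starts there, (8) with $y'=y(P)$ and (9) give

$$D_a\le C\rho(y_a)^2\le C(D_a-D_b).$$

This is the claimed contraction.

*(b)* It suffices to show that for almost every $\psi$, all stationary distributions in the closure of $\mathcal Q$ are regular. Fix one of the finitely many supports $F$, and work with functions on $F$ modulo constants. Write the image of $U$ as $Y\oplus U'$.

The distributions in question have the form $Q_\theta\propto e^\theta$ on $F$, with $\theta\in Y$. Let $\Pi_\theta$ be the projection onto $Y$ that is orthogonal for the covariance form of $Q_\theta$. Stationarity means $\Pi_\theta(\psi-\theta)=0$. If $u$ is the $U'$-component of $\psi$, this reads

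$$\psi=\Lambda(\theta,u):=\theta+u-\Pi_\theta u .$$

For such a pair, $f=\Pi_\theta u-u$ modulo constants. By (6), the determinant of the Hessian on $Y_S$ is an analytic function of $(\theta,u)\in Y\times U'$. It is positive at $u=0$, so its zero set is null. The map $\Lambda$ is smooth between spaces of equal dimension, so the image of this zero set is null. So is the preimage of that image under the linear surjection $U\to Y\oplus U'$. Now take the union over $S$ and $F$.

*(c)* By (1) and Theorem 1, $Q_*(x)\ge p^m$ for all $x$. ∎

## 5 CONVERGENCE TIMES

Theorem 2 gives a rate near the target. When the rounds have bounded length, we can also bound the time needed to get there.

**Theorem 3.** *Let $P$ be representable, and let the schedule consist of consecutive rounds of at most $L$ updates. There are constants $C$ and $\kappa$, depending only on $P$, the clusters and $L$, with the following property. If $Q_0\ge q>0$ on $X$ and $0<\varepsilon<1$, then $D\le\varepsilon$ after at most*

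$$C\big(q^{-\kappa}+\log(1/\varepsilon)\big)$$

*rounds. If $P$ is strictly positive and condition 2 holds, one can take $\kappa=0$, whatever the order within the rounds.*

*Proof.* Constants now depend only on $P$, the clusters and $L$. Put $|\nabla D|=\max\{|\partial_vD|:v\in V,\ \|v\|\le1\}$.

*Step 1: progress in a round.* A round that starts at $Q$ and decreases $D$ by $\delta$ satisfies

$$|\nabla D(Q)|\le C\sqrt\delta. \tag{13}$$

If $L\sqrt\delta>p/2$, this holds because $|\nabla D|$ is bounded. Otherwise (3) and Pinsker's inequality show that all cells have probability at least $p/2$ throughout the round. By (5), $\log Q$ then moves by at most $C\sqrt\delta$. For each $\gamma$ the round passes through a $\gamma$-stationary point, and the second derivatives in (6) are bounded. This gives (13).

*Step 2: small gradients.* As in the proof of Theorem 2(a), each stationary point in the closure of $\mathcal Q$ is regular and has the form $P(\cdot|F)$. Its divergence is $\ell=-\log P(F)$. We call these finitely many values *levels*. One of them is $0$.

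Let $F\ne X$. Along a sequence in $\mathcal Q$ that tends to $P(\cdot|F)$, the function $f-\ell\in V$ tends to $0$ on $F$ and to $-\infty$ elsewhere. Subtract a small element of $V$ with the same restriction to $F$. This yields a fixed $v\in V$ with $v=0$ on $F$ and $v\le-1$ elsewhere. For $Q\in\mathcal Q$ near $P(\cdot|F)$,

$$\partial_vD=\sum_{x\notin F}Q(x)\,|v(x)|\,\big(D-f(x)\big)\ge h/2 .$$

So $h$, $B$ and $\min Q$ are all at most $C|\nabla D|$. By (7), so is $\rho$. By (8), $0\le G-\ell\le C\rho^2$. Hence

$$-C|\nabla D|\le D-\ell\le C|\nabla D|^2,\qquad\min Q\le C|\nabla D|. \tag{14}$$

Near $P$ itself, (8) gives $D\le C|\nabla D|^2$. By compactness, the same bound holds outside the chosen neighbourhoods of the stationary points.

Let round $j$ start with divergence $D^j$ and smallest probability $q_j$, and let its decrease be $\delta_j$. We have shown that

$$D^j\le C\delta_j\quad\text{or}\quad q_j^2\le C\delta_j. \tag{15}$$

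By (13) and (14), we can also assign to each round a level $\ell$ and one of two types:

* Type I: $0\le D^j-\ell\le C\delta_j$.
* Type II: $0\le\ell-D^j\le C\sqrt{\delta_j}$ and $q_j^2\le C\delta_j$.

*Step 3: a lower bound on the probabilities.* By (4),

$$\log(1/q_j)\le\log(1/q)+\frac Lp\sum_{i<j}\sqrt{\delta_i}. \tag{16}$$

Along the type I rounds of one level, $D^j-\ell$ decreases geometrically. Also $\delta_j\le D^j-\ell$, except possibly in the last such round. So all type I rounds together contribute at most $C$ to (16).

Consider the type II rounds of level $\ell$, and let $j_\ell$ be the first. In each later one, $w_j=\ell-D^j$ is at least $\delta_{j_\ell}\ge q_{j_\ell}^2/C$, and

$$\sqrt{\delta_j}\le C\min(1,\delta_j/w_j)\le C\log\frac{w_j+\delta_j}{w_j}.$$

The intervals $[w_j,w_j+\delta_j]$ have disjoint interiors and lie in $[q_{j_\ell}^2/C,\ell]$. So the type II rounds of this level contribute at most $C(1+\log(1/q_{j_\ell}))$ to (16).

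Order these levels by $j_\ell$. Before round $j_\ell$ there are only type I rounds and type II rounds of earlier levels. Induction over the finitely many levels, using (16), gives $\log(1/q_{j_\ell})\le C(1+\log(1/q))$. Then (16) gives the same bound for all $q_j$. Thus $q_j^2\ge q^\kappa/C$ for some $\kappa$.

*Step 4: counting.* By (15), each round either multiplies $D$ by at most $1-1/C$ or decreases it by at least $q^\kappa/C$. Since $D\le\log(1/p)$, the bound follows.

Finally, let $P$ be strictly positive and let condition 2 hold. By step 1 and (1), either $L\sqrt{\delta_j}>p/2$ or $q_j\ge(p/2)^m$. So the second case of (15) gives $\delta_j\ge1/C$, and we can take $\kappa=0$. ∎

## 6 NECESSITY OF THE CONDITIONS

In this section all targets are strictly positive.

### 6.1 THE RUNNING INTERSECTION PROPERTY

For a representable target, condition 2 gives termination in one suitably ordered sweep (Wiegerinck, 2000) and a time bound independent of the start (Theorem 3). Every cluster set that violates it loses both properties.

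**Theorem 4.** *Suppose that condition 2 fails, and let $P$ be any strictly positive representable target.*

*(a) There are $\varepsilon_0,\kappa_0>0$ such that, for all small $q$, some start $Q_0\in\mathcal Q$ with $Q_0\ge q$ has $D_t\ge\varepsilon_0$ for all $t\le q^{-\kappa_0}$, under every schedule.*

*(b) For Lebesgue almost every choice of the initial log-potentials, no finite sequence of updates gives $P$.*

The next lemma is a form of the known fact that positive margins do not ensure a positive maximum likelihood estimate in a nondecomposable log-linear model (Glonek et al., 1988). We include a proof.

**Lemma 3.** *If condition 2 fails, there is a nonzero $v\in V$ with nonnegative integer values whose zero set meets every cell.*

*Proof.* Link two variables if they share a cluster. Condition 2 holds if and only if this graph is chordal and each of its cliques lies in a cluster (Beeri et al., 1983). Let $\sigma_i=1$ if $x_i$ is in its first state, and $\sigma_i=-1$ otherwise.

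Suppose that there is a chordless cycle of length at least four. Require the $\sigma_i$ to differ across one of its edges and to agree across the others. The set of violated edges has odd size, and every set of odd size occurs. Let $v$ be the number of violated edges minus one. A cluster meets the cycle within a single edge. Any assignment on that edge extends to one with exactly one violation.

Otherwise, take a minimal clique $W$ that lies in no cluster. Then $|W|\ge3$, and each proper subset of $W$ lies in a cluster. Let $v$ indicate that $\sigma_W$ is one of two fixed sign patterns that differ in exactly three places. In the multilinear expansion of $v$, the coefficient of $\prod_{i\in W}\sigma_i$ cancels, so $v\in V$. Each cluster misses some $i\in W$. Flipping $\sigma_i$ takes a state with $v=1$ to a state with $v=0$ in the same cell. ∎

*Proof of Theorem 4.* (a) Take $v$ from Lemma 3. Put $F=\{v=0\}$ and $\ell=-\log P(F)>0$. Start at $Q_0=Pe^{-\lambda v}/Z_\lambda$ with $\lambda$ large. Since $P(F)\le Z_\lambda\le1$, we have $D_0=-\lambda\langle v\rangle-\log Z_\lambda\le\ell$.

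Suppose that $\|\log Q_t-\log Q_0\|\le1$. In the notation of section 4.1, $h=O(\lambda e^{-\lambda})$, and (7) gives

$$\mathrm{KL}\big(Q_t(\cdot|F),P(\cdot|F)\big)=D_t-\ell+B\le2h .$$

By Pinsker's inequality, $f=\ell+O(\sqrt h)$ on $F$. Every cell meets $F$, so it has probability at least $p/2$, and the average of $f$ over it is $\ell+O(\sqrt h)$. By (2), any update moves $\log Q_t$ by $O(\sqrt h)$. For large $\lambda$ this is at most $e^{-\lambda/3}$.

By induction, the supposition holds for all $t\le e^{\lambda/3}$. For these $t$ we have $D_t\ge\ell-2h\ge\ell/2$. Choose $\lambda$ so that $q=p\,e^{-\lambda\|v\|}$. This proves (a) with $\varepsilon_0=\ell/2$ and $\kappa_0=1/(4\|v\|)$.

(b) For a fixed finite sequence of updates, the final divergence is an analytic function of the initial log-potentials. By (a), it is not identically zero, so its zero set is null. There are countably many finite sequences. ∎

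### 6.2 CONTAINING THE CLUSTERS OF THE TARGET

Without condition 1, one might still hope to reach the best approximation in $\mathcal Q$. No pair of cluster sets that violates it has this guarantee.

**Theorem 5.** *Fix the clusters $c_\gamma$ of $Q$, and target clusters $d_\alpha$ that together contain all variables. Condition 1 holds if and only if $D_t\to\inf_{\mathcal Q}D$ for every strictly positive $P\propto\prod_\alpha\Psi_\alpha(d_\alpha)$, every start in $\mathcal Q$ and every fair schedule. If it fails, some such target has a nonempty open set of starts from which no schedule approaches the infimum.*

*Proof.* Sufficiency is Theorem 2(a). Conversely, choose a minimal set $W$ that lies in some $d_\alpha$ but in no $c_\gamma$. Then $|W|\ge2$. Let $K$ be the cube on which the variables in $W$ take their first two states and all others take their first state. Let $K_+$ and $K_-$ be its two parity classes.

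Each $c_\gamma$ misses a variable of $W$. So every $v\in V$ has equal sums over $K_+$ and $K_-$, and

$$\prod_{x\in K_+}Q(x)=\prod_{x\in K_-}Q(x)\qquad(Q\in\mathcal Q). \tag{17}$$

By minimality of $W$ and multilinear expansion, every function on $K$ with equal sums extends to an element of $V$.

Let $R$ be a distribution on $K_+$ that is close to uniform but not uniform. Put $\ell_a=-\log(1-R(a))$. We can choose a finite $\ell$ with

$$\max_a\ell_a<\ell<\min_{a\ne a'}\big[-\log(1-R(a)-R(a'))\big].$$

The compact sets $\Gamma_a=\{Q:\mathrm{KL}(Q,R)\le\ell,\ Q(a)=0\}$, $a\in K_+$, are then disjoint. The minimum of $\mathrm{KL}(\cdot,R)$ on $\Gamma_a$ is $\ell_a$, attained at $R_a=R(\cdot|K_+\setminus\{a\})$.

Each $R_a$ lies in the closure of $\mathcal Q$. To see this, prescribe $v=\log R$ on $K_+\setminus\{a\}$ and $v=-\lambda$ on $K_-$. The equal sums force $v(a)\to-\infty$ as $\lambda\to\infty$. The states outside $K$ can be suppressed by single-variable potentials.

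Using one potential on $W$ and single-variable potentials, choose strictly positive targets $P_k\to R$ with the given clusters. Let $\Sigma_k=\{Q\in\mathcal Q:\mathrm{KL}(Q,P_k)\le\ell\}$. By joint lower semicontinuity, any limit point $Q$ of these sets has $\mathrm{KL}(Q,R)\le\ell$. It vanishes on $K_-$, so by (17) it lies in some $\Gamma_a$.

Take open neighbourhoods $O_a$ of the $\Gamma_a$ with disjoint closures. For large $k$ they cover $\Sigma_k$. Moreover

$$\inf_{\Sigma_k\cap O_a}\mathrm{KL}(\cdot,P_k)\to\ell_a.$$

The lower bound follows from semicontinuity, and the upper bound from approximating $R_a$.

If $Q\in\Sigma_k$ is updated to $Q'$, the segment from $Q$ to $Q'$ lies in $\mathcal Q$, because $Q'/Q$ depends on one cluster. By convexity of the divergence it lies in $\Sigma_k$. So the iteration never passes from one $O_a$ to another. For $a$ with maximal $\ell_a$ and large $k$, the starts in $O_a$ with divergence below $\ell$ therefore stay a fixed amount above the infimum. ∎

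## 7 AN EXCEPTIONAL TARGET

The null set in Theorem 2(b) cannot be removed.

**Theorem 6.** *There are a strictly positive target on six binary variables, clusters of size at most two, a start in $\mathcal Q$ and a fair schedule for which $Q_*$ has zeros and is not a local minimum of $D$ on the closure of $\mathcal Q$.*

*Proof.* Let $x_1,\dots,x_6=\pm1$. The clusters are the three pairs from $x_1,x_2,x_3$, and the single variables $x_4,x_5,x_6$. Let $n_i$ indicate that the two variables of pair $i$ agree. Either exactly one $n_i$ equals $1$, or all three do. Take

$$P\propto2^{n_1}\exp\big(x_5x_6+(1+x_5-x_6)\,x_4\,(2n_1-1)\big).$$

Let $Q$ be the product of a distribution proportional to $2^{n_1}\exp\sum_i\theta_in_i$ and of distributions of $x_4,x_5,x_6$ with means $w,a,b$. The updates preserve this form.

Put $J=1+a-b$, $z=\langle2n_1-1\rangle$ and $u=(\theta_1-2Jw,\theta_2,\theta_3)$. By (2), the single-variable updates are

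$$w\leftarrow\tanh(Jz),\qquad a\leftarrow\tanh(b+wz),\qquad b\leftarrow\tanh(a-wz).$$

The update of pair $i$ changes only $\theta_i$. With $\{i,j,k\}=\{1,2,3\}$, it gives

$$u_i\leftarrow\nu u_j+(1-\nu)u_k-\pi\,(u_j+u_k), \tag{18}$$

where $\nu=Q(n_j=1|n_i=0)$ and $\pi=Q(n_j=n_k=1|n_i=1)\le2e^{\theta_j+\theta_k}$.

Put $\eta=(\theta_1-\theta_2)/2$. The schedule consists of cycles in which $\eta$ rises and then falls. Each cycle starts in a state that satisfies, for a small $s>0$,

$$b=s,\quad 0.9\le\eta\,s^{-7/4}\le1.1,\quad|w|\le2s^{7/4},\quad|\theta_3-\theta_2|\le s^{10},\quad\theta_2\le-s^{-1/4}. \tag{19}$$

Such states exist for every small $s$. The estimates below are uniform over (19) as $s\to0$.

As long as all $\theta_i$ and $u_i$ stay within $1/4$ of the starting value of $\theta_2$, the last term of (18) is $O(s^{12})$. In this range we use two moves.

* An *up move* updates $x_4$, and then alternates pairs 2 and 3, at least once each, until $u_2$ and $u_3$ are within $s^{11}$ of $u_1$. This takes finitely many steps, because $u_1$ has weight at least $1/2$ in (18). The move leaves $\theta_1$ fixed.
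* A *down move* updates $x_4$ and then pair 1. It leaves $\theta_2$ and $\theta_3$ fixed.

Between moves we have $|\theta_3-\theta_2|\le s^{10}$, so $z=\tanh\eta+O(s^{10})$. Both moves set $\eta=Jw+O(s^{10})$, and therefore act as

$$\eta\leftarrow J\tanh(J\tanh\eta)+O(s^{10}).$$

While $\eta$ is of order $s^{7/4}$, a move thus multiplies $\eta$ by $J^2+o(s^3)$. Also $wz=O(s^{7/2})=o(s^3)$. A cycle has four phases.

1. Update $x_5$ and then $x_6$. This gives $b=s-\frac23s^3+o(s^3)$ and $J=1+\frac13s^3+o(s^3)$.
2. Make up moves until $\eta\ge2s^{7/4}$. Each multiplies $\eta$ by $1+\frac23s^3+o(s^3)$.
3. Update $x_5$. This gives $J=1-\frac13s^3+o(s^3)$.
4. Make down moves until $\eta\le s^{7/4}$. Each multiplies $\eta$ by $1-\frac23s^3+o(s^3)$.

All $\theta_i$ and $u_i$ remain within $O(s^{7/4})$ of the starting value of $\theta_2$, so the range assumed above is never left. The cycle is finite and uses all six clusters.

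Let $s'$ be the new value of $b$. At the end of the cycle, $\eta$ and $w$ are both $(1+o(1))s^{7/4}$, and $|\theta_3-\theta_2|\le2s^{11}$. In phase 2, $\theta_2=\theta_1-2\eta$ has decreased by at least $1.8\,s^{7/4}$, whereas

$$s'^{-1/4}-s^{-1/4}=\big(\tfrac16+o(1)\big)s^{7/4}.$$

So (19) holds with $s'$, and the cycles can be repeated indefinitely. The resulting schedule is fair, and $s\to0$.

At the ends of the cycles, $a$, $b$, $w$ and the differences $\theta_i-\theta_j$ tend to zero, while $\theta_i\to-\infty$. Hence the support $F$ of $Q_*$ is the complement of $\{x_1=x_2=x_3\}$.

Finally, consider the members of $\mathcal Q$ with $a=b=w=0$ and all $\theta_i=-\lambda$. They tend to $Q_*$ as $\lambda\to\infty$, and their conditional distribution on $F$ is $Q_*$. By (7), their divergence is $D(Q_*)-B<D(Q_*)$ for large $\lambda$. ∎

## 8 DISCUSSION

The two conditions of Wiegerinck's theorem have different roles. For strictly positive targets and starts, condition 1 is necessary and sufficient for a guarantee of global convergence, and any fair schedule will do. Given condition 1, the running intersection property is necessary and sufficient for a finite exact schedule from every start. It is also necessary and sufficient for a bound on the number of sweeps that is independent of the start. For targets outside the model class, the distributions always converge, but the decrease of the divergence does not ensure a local minimum.

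Our constants come partly from compactness, and we have not bounded their growth with the number of variables. Each update also requires inference in $Q$, so the results do not make intractable models tractable. Explicit constants for bounded treewidth, and the best exponent $\kappa$ for a given model, remain open.
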